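# THE OPTIMAL ENTROPY TERM IN PROBABILITY INEQUALITIES FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider the empirical process of $n$ independent, possibly non-iid observations, indexed by a countable class of functions $0\le f\le1$ with variances at most $\alpha$. For small $M/\alpha n^{1/2}$, we show that the tail of its supremum at $M$ exceeds Bennett's one-function bound, on the logarithmic scale, by at most an explicit functional of the metric entropy plus a remainder. The functional is optimal for every entropy profile, in the worst case over classes, as first $n$ and then the size of the entropy tend to infinity. This gives the best leading constants for $L^2$ entropy $Au^{-r}$, $r<2$, and $v\log(A/u)$, under auxiliary uniform or bracketing entropy conditions. It also shows that the best constant in Dudley's bound for Gaussian processes is $2\sqrt2$.

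*AMS subject classifications.* Primary 60F10; secondary 60E15, 60F15, 60G15.

*Key words and phrases.* Empirical process, exponential bound, metric entropy, optimal transport, law of the iterated logarithm.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent with laws $P_{(i)}$, and put $\bar P:=n^{-1}\sum_{i\le n}P_{(i)}$ and

$$\nu_n(f):=n^{-1/2}\sum_{i=1}^n\big(f(X_i)-Ef(X_i)\big).$$

Throughout, $\mathscr F$ is a countable class of measurable functions $0\le f\le1$, and $\alpha\in(0,1/4]$ is an upper bound for $\operatorname{var}\nu_n(f)$ on $\mathscr F$. With $\lambda:=M/\alpha n^{1/2}$, each $f\in\mathscr F$ satisfies

$$\mathbb P[|\nu_n(f)|>M]\le2e^{-\psi},\tag{1.1}$$

where $\psi$ may be any of the following exponents (see Hoeffding, 1963):

$$\psi_1:=n\alpha\big((1+\lambda)\log(1+\lambda)-\lambda\big),\qquad \psi_2:=\frac{M^2}{2\alpha(1+\lambda/3)}\le\psi_1,\qquad\psi_3:=2M^2 .$$

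When $\psi_3$ is used we take $\alpha=1/4$.

Alexander (1984) asked how much of (1.1) survives the supremum over $\mathscr F$. His Theorems 2.1, 2.3 and 2.8 give

$$\mathbb P[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le K\exp(-(1-\varepsilon)\psi)\tag{1.2}$$

under conditions on sup-norm entropy, bracketing entropy or the Vapnik-Červonenkis (VC) index. In each case $M$ must exceed a threshold, such as $2^8\varepsilon^{-3/2}$ times an entropy integral.

Later work reduced the loss $\varepsilon\psi$. For iid observations and uniform or bracketing $L^2$ covering numbers at most $(A/u)^v$, Talagrand (1994), improving on Massart (1986), obtained

$$\mathbb P[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le\big(K(A)Mv^{-1/2}\big)^v e^{-2M^2}\tag{1.3}$$

with $K(A)$ unspecified. For VC classes of sets he gained a further factor $1/M$. For entropy $Au^{-r}$, Gaussian processes incur a loss of order at most $M^{2r/(2+r)}$ in the exponent, again with an unspecified constant; see Samorodnitsky (1991) and Talagrand (1994).

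The concentration inequalities of Talagrand (1996a), Bousquet (2002) and Klein and Rio (2005) reduce (1.2) to a bound on the mean of the supremum. That bound is usually Dudley's (1967), with a constant such as the 12 in Boucheron, Lugosi and Massart (2013). Recent refinements of the VC inequality (Iosevich, Vagharshakyan and Wyman, 2026; Portier, 2026) and relative Gaussian approximations (Kuchibhotla, Mukherjee and Banerjee, 2021; Chernozhukov and Chetverikov, 2026) address other aspects of the tail.

We ask for the exact loss that a given entropy $H$ can cause. The answer is expressed by

$$J_H(s):=\inf_{u>0}\Big(H(u)+\frac{s^2u^2}2\Big),\qquad \Xi_H(\theta):=\int_0^1J_H(\theta/x)\,dx .\tag{1.4}$$

For small $\lambda$ we prove that $\varepsilon\psi$ may be replaced by $\Xi_H(M/\alpha)$, with coefficient one, up to explicit error terms. We then construct classes showing that the functional $\Xi_H$ cannot be improved asymptotically. In particular, as $\lambda\log n\to0$, the constant in (1.3) may be taken to be $(4e^{3/2}+o(1))A$, also for non-iid observations. We know of no earlier determination of this constant or of the others found below.

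The main step is an inequality for the Wills functional of a Gaussian process (Vitale, 1996). Mourtada (2023) determined the logarithm of this functional up to constant factors. Liu (2025) and Zadik (2026) relate Gaussian suprema to rate-distortion and Bayesian estimation integrals, also up to constant factors. Our argument is a form of the evolution variational inequality for the heat flow (Ambrosio, Gigli and Savaré, 2005; compare Otto and Villani, 2000), and we derive it from Talagrand's (1996b) transport inequality. The extremal examples are versions of Derrida's (1985) generalized random energy model.

## 2. Statement of results.

Three measures of the size of $\mathscr F$ will be needed.

1. $H(u)$ is the logarithm of the least number of closed balls of radius $u$, with arbitrary centers, which cover $\mathscr F$ in the seminorm $(\operatorname{var}\nu_n(f))^{1/2}$. Thus $H(u)=0$ for $u\ge\alpha^{1/2}$.
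2. $H_2(u,Q)$ is the logarithm of the least number of open $L^2(Q)$ balls of radius $u$, centered in $\mathscr F$, which cover $\mathscr F$. We write $H_2(u):=H_2(u,\bar P)$, so that $H\le H_2$. The corresponding entropy with bracketing in $L^2(\bar P)$ is $H_2^B(u)$.
3. $\omega(\delta):=E\sup\{\nu_n(f-g):f,g\in\mathscr F,\ \|f-g\|_{L^2(\bar P)}<\delta\}$.

Only the first enters the leading term. Let $\Lambda_f(\theta):=\log Ee^{\theta\nu_n(f)}$. The letter $K$ denotes absolute constants, and $K_r$ constants depending only on $r$.

**THEOREM 2.1.** *Let $\theta,\delta>0$ and $\beta\ge2$, and suppose $b:=\beta\theta n^{-1/2}\le1/4$. Set*

$$R:=2\beta^{-1}H_2(\delta)+4\theta\,\omega(\delta)+3\beta\theta^2\delta^2 .$$

*Then*

$$\log E\sup\nolimits_{\mathscr F}\exp\big(\theta\nu_n(f)-\Lambda_f(\theta)\big)\le\Xi_H(e^{2b}\theta)+R.\tag{2.1}$$

*If $\theta=M/\alpha$, then for each exponent $\psi$ in (1.1),*

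$$\mathbb P[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le2\exp\big(-\psi+\Xi_H(e^{2b}\theta)+R\big).\tag{2.2}$$

For Gaussian processes there is no remainder.

**THEOREM 2.2.** *Let $(G_t)_{t\in T}$ be a centered Gaussian process on a countable set. Let $H$ be the metric entropy of $\{G_t\}$ in $L^2$, with arbitrary centers. Then for $\theta>0$,*

$$\log E\sup\nolimits_T\exp\big(\theta G_t-\tfrac12\theta^2EG_t^2\big)\le\Xi_H(\theta),\tag{2.3}$$

*and*

$$E\sup\nolimits_TG_t\le\int_0^\infty J_H(1/x)\,dx\le2\sqrt2\int_0^\infty H(u)^{1/2}\,du.\tag{2.4}$$

To make $R$ small we use the customary entropy conditions. Say that $\mathscr F$ is *controlled by* a function $\tilde H$ if either $\sup_QH_2(u,Q)\le\tilde H(u)$ throughout the domain of $\tilde H$, or $H_2^B(u)\le\tilde H(u)$ throughout that domain. A bound on the sup-norm entropy implies the first alternative.

**COROLLARY 2.3.** *Let $0<r<2$, $B\ge1$ and $0<A\le B$. Suppose $\mathscr F$ is controlled by $Bu^{-r}$, $u>0$, and that $H(u)\le Au^{-r}$ for $u>0$. Put*

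$$\gamma:=\frac{2r}{2+r},\qquad c_r:=\frac{(2+r)^2}{2(2-r)}\,r^{-r/(2+r)} .$$

*If $b:=\lambda^{(2-r)/4}\le1/4$, then*

$$\mathbb P[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le2\exp\Big(-\psi+\big(c_rA^{2/(2+r)}+K_r\,b\,B^{2/(2+r)}\big)(M/\alpha)^{\gamma}\Big).\tag{2.5}$$

One may always take $A=B$. As $\lambda\to0$, (2.5) gives (1.2) as soon as

$$M\ge(1+o(1))(2c_r/\varepsilon)^{(2+r)/4}A^{1/2}\alpha^{(2-r)/4}.$$

This makes explicit the first threshold in Alexander's Corollaries 2.2 and 2.4. For example, convex subsets of the unit square under bounded densities have $r=1$, and $c_1=9/2$.

**COROLLARY 2.4.** *Let $v\ge1$, $B\ge e$ and $A>0$. Suppose $\mathscr F$ is controlled by $v\log(B/u)$, $0<u\le1$, and that $H(u)\le v\log(A/u)$ for $0<u\le A$. If $M\ge\alpha v^{1/2}/A$ and $b:=(\lambda\log(Bn))^{1/2}\le1/4$, then*

$$\mathbb P[\sup\nolimits_{\mathscr F}|\nu_n(f)|>M]\le2\Big(e^{3/2}e^{Kb}\,\frac{AM}{\alpha v^{1/2}}\Big)^{v}e^{-\psi}.\tag{2.6}$$

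Again $A=B$ is allowed. By Alexander's Lemma 2.7, the corollary applies to the countable VC graph classes in his Theorem 2.8.

The next theorem identifies the worst case for an arbitrary entropy profile.

**THEOREM 2.5.** *Let $m>0$, and let $h:(0,\infty)\to[0,\infty)$ be nonincreasing and zero on $[\alpha^{1/2},\infty)$. Set*

$$\Gamma(m):=\sup_{\theta\ge0}\big(\theta m-\tfrac12\alpha\theta^2-\Xi_h(\theta)\big).$$

*For $v>0$ let $p(v)$ be the supremum of $\lim_n\mathbb P[\sup_{\mathscr F}\nu_n(f)>mv^{1/2}]$ over all iid sequences and finite classes $\mathscr F$ with variances at most $\alpha$ and $H\le vh$. Then $p(v)\le e^{-v\Gamma(m)}$ for every $v$, and*

$$\lim_{v\to\infty}v^{-1}\log p(v)=-\Gamma(m).$$

For $\alpha=1/4$, the classes giving the lower bound consist of indicators of sets of probability $1/2$.

**COROLLARY 2.6.** *None of the constants $c_r$ in (2.5), $e^{3/2}$ in (2.6) and $2\sqrt2$ in (2.4) can be decreased, whatever values are given to $K_r$ and $K$. For $2\sqrt2$ this remains true if the covering balls must be centered in $\{G_t\}$.*

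We also obtain a second term in the law of the iterated logarithm. Write $LLn:=\log\log n$.

**THEOREM 2.7.** *Suppose the hypotheses on $\mathscr F$ in Corollary 2.3 hold for all $n$, with the same $\alpha,A,B,r$. Let $\theta_n:=(2\alpha^{-1}LLn)^{1/2}$. Then*

$$\limsup_n\ \theta_n^{(2-r)/(2+r)}\Big(\sup\nolimits_{\mathscr F}|\nu_n(f)|-(2\alpha LLn)^{1/2}\Big)\le c_rA^{2/(2+r)}\quad a.s.$$

**REMARK 2.8.** The tail bound (2.2) requires $\lambda\le1/8$, so it does not replace (1.2) or (1.3) for larger $M$. The optimality statements concern a prescribed $L^2$ entropy $H$, with the auxiliary constant $B$ unrestricted. They hold on the logarithmic scale, so they do not detect a factor such as Talagrand's $1/M$. We do not claim the best constants for a prescribed VC index, sup-norm entropy or bracketing entropy alone, nor in Theorem 2.7.

## 3. Proofs.

A chain of nets loses constant factors at each link. We therefore treat the scales that contribute to the leading term by a continuous argument: Gaussian noise is added to the maximizing index, and we follow an optimal coupling as the noise grows. This proves Theorem 2.2. A replacement argument then bounds the empirical process on a finite net by a slightly dilated Gaussian process. Oscillations within the cells of the net are controlled under tilted laws.

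Write $D$ for relative entropy, $I$ for mutual information, $W_2$ for the quadratic transport distance, and $\mu_d$ for the standard Gaussian law on $\mathbb R^d$. Talagrand's (1996b) inequality states that

$$W_2(\rho,\mu_d)^2\le2D(\rho\|\mu_d)\quad\text{for every law }\rho\text{ on }\mathbb R^d.\tag{3.1}$$

**PROPOSITION 3.1.** *Let $T\subset\mathbb R^d$ be finite, let $Z$ have law $\mu_d$, and put $W:=E\max_T\exp(\langle Z,t\rangle-|t|^2/2)$. There is a $T$-valued random vector $\tau$, independent of $Z$, such that*

$$\log W\le\int_0^1I(\tau;\tau+xZ)\,dx .$$

PROOF. Let $\rho$ have density $W^{-1}\max_T\exp(\langle y,t\rangle-|t|^2/2)$ with respect to $\mu_d$. Let $t(y)$ be a measurable choice of maximizer, and let $\tau$ have the law of $t(\cdot)$ under $\rho$. For $0\le x\le1$ define

$$\phi(x):=\sup E\langle Y,\tau+xZ\rangle ,$$

where the supremum is over joint laws of $(Y,\tau,Z)$ in which $Y$ has law $\rho$ and $(\tau,Z)$ has its given product law. As a supremum of affine functions with bounded slopes, $\phi$ is convex and Lipschitz.

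Using the coupling $\tau=t(Y)$ at $x=0$, we get

$$D(\rho\|\mu_d)=E\langle Y,t(Y)\rangle-\tfrac12E|\tau|^2-\log W\le\phi(0)-\tfrac12E|\tau|^2-\log W.\tag{3.2}$$

Since $2\langle y,z\rangle\le|y|^2+|z|^2$, we also have

$$\phi(1)\le\tfrac12\big(E|Y|^2+E|\tau|^2+d\big).\tag{3.3}$$

Fix $x\in(0,1)$ and take an optimal coupling of $Y$ with $\tau+xZ$. Generate $(\tau,Z)$ from its conditional law given $\tau+xZ$, conditionally independently of $Y$. The resulting triple attains $\phi(x)$, so $E\langle Y,Z\rangle$ is a subgradient of $\phi$ at $x$. By the data processing inequality,

$$I(\tau;Y)\le I(\tau;\tau+xZ).\tag{3.4}$$

Given $\tau=t$, the vector $Z$ has law $\mu_d$; let $\rho_t$ be the conditional law of $Y$. The conditional coupling of $Y$ and $Z$ must be optimal for $W_2$. Otherwise, replacing it by an optimal one would increase $E\langle Y,Z\rangle$ and leave the laws of $(Y,\tau)$ and $(\tau,Z)$ unchanged. Hence (3.1) and the chain rule give

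$$E|Y-Z|^2\le2E\,D(\rho_\tau\|\mu_d)=2D(\rho\|\mu_d)+2I(\tau;Y).$$

With (3.4), this shows that for almost every $x$,

$$\phi'(x)=E\langle Y,Z\rangle\ge\tfrac12(E|Y|^2+d)-D(\rho\|\mu_d)-I(\tau;\tau+xZ).$$

Integrating over $(0,1)$ and using (3.3), we obtain

$$\phi(0)\le\tfrac12E|\tau|^2+D(\rho\|\mu_d)+\int_0^1I(\tau;\tau+xZ)\,dx .$$

Now apply (3.2). □

PROOF OF THEOREM 2.2. By monotone convergence we may suppose $T$ finite. Represent $\theta G_t$ as $\langle Z,t\rangle$ with $T\subset\mathbb R^d$. After projecting centers onto $\mathbb R^d$, we can cover $T$ by $e^{H(u)}$ balls of radius $\theta u$.

Let $Q$ be the uniform mixture of the Gaussian laws with covariance $x^2\mathrm{Id}$ and means at these centers. As in Yang and Barron (1999), bounding $Q$ below by a nearest component gives

$$I(\tau;\tau+xZ)\le\max_{t\in T}D\big(N(t,x^2\mathrm{Id})\,\|\,Q\big)\le H(u)+\frac{\theta^2u^2}{2x^2}.$$

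Minimizing over $u$ and applying Proposition 3.1 proves (2.3).

Next, a change of variable gives

$$\Xi_H(\theta)=\theta\int_0^{1/\theta}J_H(1/x)\,dx.\tag{3.5}$$

Apply Jensen's inequality in (2.3), divide by $\theta$ and let $\theta\downarrow0$. This gives the first inequality in (2.4).

For the second, let $u(x):=\inf\{u>0:2x^2H(u)\le u^2\}$. Since $H$ is nonincreasing, $J_H(1/x)\le u(x)^2/x^2$. If $u<u(x)$, then $x>u/(2H(u))^{1/2}$. So by Fubini's theorem,

$$\int_0^\infty\frac{u(x)^2}{x^2}\,dx=\int_0^\infty2u\int_0^\infty1_{[u<u(x)]}\frac{dx}{x^2}\,du\le2\int_0^\infty(2H(u))^{1/2}\,du.\qquad\square$$

The next lemma uses Lindeberg replacement for a smoothed maximum, as in Chatterjee (2006). Dilating the Gaussian process makes each replacement an inequality, so that no third-order errors accumulate. From here on $\lambda:=\theta n^{-1/2}$, which agrees with Section 1 when $\theta=M/\alpha$. Let $G$ be the centered Gaussian process with the covariance of $\nu_n$.

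**LEMMA 3.2.** *Let $f_1,\dots,f_N\in\mathscr F$, and let $\theta,\beta,b$ be as in Theorem 2.1. With $\theta':=e^{2b}\theta$, put*

$$T_j:=\theta\nu_n(f_j)-\Lambda_{f_j}(\theta),\qquad T_j':=\theta'G(f_j)-\tfrac12\theta'^2EG(f_j)^2 .$$

*Then $E(\sum_je^{\beta T_j})^{1/\beta}\le E(\sum_je^{\beta T'_j})^{1/\beta}$.*

PROOF. Both $(T_j)$ and $(T_j')$ are sums of $n$ independent vectors, and we exchange these one at a time. Fix $i$, write $X:=X_i$, and set

$$\ell_j:=\frac{e^{\lambda f_j(X)}}{Ee^{\lambda f_j(X)}},\qquad x_j(s):=s^{1/2}g_j-\tfrac12sEg_j^2 ,$$

where $(g_j)$ is centered Gaussian with the covariance of $(f_j(X))$. Condition on the other summands and use homogeneity. It then suffices to show, for every probability vector $\pi$, that

$$E\Big(\sum\pi_j\ell_j^\beta\Big)^{1/\beta}\le E\,F(x(s_0)),\quad\text{where } F(x):=\Big(\sum\pi_je^{\beta x_j}\Big)^{1/\beta},\ \ s_0:=\lambda^2e^{4b}.\tag{3.6}$$

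Put $d_{jk}^2:=\operatorname{var}(f_j(X)-f_k(X))$ and $V:=\frac12\sum\pi_j\pi_kd_{jk}^2$. We show that $1+\frac12(\beta-1)e^{2b}\lambda^2V$ lies between the two sides of (3.6).

*The left side.* Let $\bar\ell:=\sum\pi_j\ell_j$, so $E\bar\ell=1$. Both $\ell_j$ and $\bar\ell$ lie in $[e^{-\lambda},e^\lambda]$. For $y=\ell_j/\bar\ell$, Taylor's formula gives

$$y^\beta\le1+\beta(y-1)+\tfrac12\beta(\beta-1)e^{2\lambda(\beta-2)}(y-1)^2 .$$

Averaging over $\pi$ and using $(1+z)^{1/\beta}\le1+z/\beta$, we get

$$\Big(\sum\pi_j\ell_j^\beta\Big)^{1/\beta}\le\bar\ell+\tfrac14(\beta-1)e^{2b-3\lambda}\sum\pi_j\pi_k(\ell_j-\ell_k)^2.\tag{3.7}$$

Let $a:=f_j-f_k$, and for $0\le t\le1$ let $\ell^{(t)}$ be the normalized exponential of $\lambda(f_k+ta)(X)$. Then $\ell^{(t)}\le e^\lambda$, and its derivative in $t$ is $\lambda\ell^{(t)}(a-E[\ell^{(t)}a])$. The second moment of this derivative is at most

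$$\lambda^2e^\lambda E\big[\ell^{(t)}(a-Ea)^2\big]\le\lambda^2e^{2\lambda}d_{jk}^2 .$$

Hence $E(\ell_j-\ell_k)^2\le\lambda^2e^{2\lambda}d_{jk}^2$, and (3.7) gives the required upper bound.

*The right side.* With $p_j:=\pi_je^{\beta x_j}F^{-\beta}$ we have

$$\partial_jF=Fp_j,\qquad\partial_j\partial_kF=F\big(\beta p_j1_{[j=k]}-(\beta-1)p_jp_k\big).$$

Gaussian integration by parts therefore gives

$$\frac d{ds}EF(x(s))=\frac{\beta-1}4\sum_{j,k}\pi_j\pi_kd_{jk}^2\,E\exp\big(\beta x_j(s)+\beta x_k(s)-(2\beta-1)\log F(x(s))\big).$$

Since $Eg_j^2\le1/4$, we have $Ex_j(s)\ge-s/8$ and

$$E\log F(x(s))\le\beta^{-1}\log EF(x(s))^\beta\le(\beta-1)s/8 .$$

By Jensen's inequality, each expectation in the sum is at least $e^{-\beta^2s/4}$. For $s\le s_0$ we have $\beta^2s/4\le b^2e^{4b}/4\le2b$. Integrating over $[0,s_0]$ gives

$$EF(x(s_0))\ge1+\tfrac12(\beta-1)Vs_0e^{-2b}=1+\tfrac12(\beta-1)e^{2b}\lambda^2V.\qquad\square$$

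We will use the following consequence of Theorem 1.1 of Klein and Rio (2005). Let $S$ be the supremum of a countable family of sums $\sum_ia_i(X_i)$, where the $X_i$ are independent, $Ea_i(X_i)=0$ and $|a_i|\le1$. If each sum has variance at most $V$, then

$$\log Ee^{tS}\le tES+2t^2(2ES+V),\qquad0\le t\le\tfrac12.\tag{3.8}$$

PROOF OF THEOREM 2.1. We may suppose $R<\infty$. Cover $\mathscr F$ by $N=e^{H_2(\delta)}$ cells $\mathscr F_j:=\{f\in\mathscr F:\|f-f_j\|_{L^2(\bar P)}<\delta\}$. Write

$$T_f:=\theta\nu_n(f)-\Lambda_f(\theta),\qquad T_j:=T_{f_j},\qquad U_j:=\sup\nolimits_{\mathscr F_j}(T_f-T_j).$$

Then

$$\sup\nolimits_{\mathscr F}e^{T_f}\le\big(\max_je^{T_j}\big)^{1-1/\beta}\Big(\sum_je^{T_j+\beta U_j}\Big)^{1/\beta}.$$

Let $E_j$ denote expectation under the law with density $e^{T_j}$. By Hölder's inequality, and since $E\max_je^{T_j}\ge1$,

$$\log E\sup\nolimits_{\mathscr F}e^{T_f}\le\log E\max_je^{T_j}+\beta^{-1}\log N+\beta^{-1}\max_j\log E_je^{\beta U_j}.\tag{3.9}$$

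Lemma 3.2 and (2.3) give

$$E\max_je^{T_j}\le N^{1/\beta}E\max_je^{T_j'}\le N^{1/\beta}\exp\Xi_H(e^{2b}\theta).\tag{3.10}$$

It remains to bound the last term of (3.9). Fix $j$. Under $E_j$ the $X_i$ are independent, with laws $Q_i$ satisfying $dQ_i/dP_{(i)}\le e^\lambda$. By Jensen's inequality,

$$\Lambda_f(\theta)-\Lambda_{f_j}(\theta)=\log E_je^{\theta\nu_n(f-f_j)}\ge\theta E_j\nu_n(f-f_j).$$

Therefore $\beta U_j\le bS$, where

$$S:=\sup_{a\in\mathscr F_j-f_j}\sum_i\big(a(X_i)-Q_i(a)\big).$$

These sums have variance at most $e^\lambda n\delta^2$ under $E_j$.

To bound $E_jS$, write $P_{(i)}=e^{-\lambda}Q_i+(1-e^{-\lambda})Q_i'$ for some law $Q_i'$. A variable $X_i$ with law $P_{(i)}$ can be obtained by choosing, with these probabilities, between independent variables $Y_i$ and $Y_i'$ with laws $Q_i$ and $Q_i'$. Then

$$E\big[a(X_i)-P_{(i)}(a)\mid Y_1,\dots,Y_n\big]=e^{-\lambda}\big(a(Y_i)-Q_i(a)\big).$$

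Jensen's inequality now yields $E_jS\le e^\lambda n^{1/2}\omega(\delta)$.

Apply (3.8) to $S/2$ with $t=2b$. Since $b\le1/4$ and $\lambda\le1/8$,

$$\beta^{-1}\log E_je^{bS}\le\beta^{-1}\big(3bE_jS+2b^2e^\lambda n\delta^2\big)\le4\theta\omega(\delta)+3\beta\theta^2\delta^2 .$$

With (3.9) and (3.10), this proves (2.1).

For (2.2), recall the bounds

$$\Lambda_f(t)\le n\alpha\big(e^{t/\sqrt n}-1-t/\sqrt n\big),\qquad\Lambda_f(t)\le t^2/8 .$$

Use (2.1) and Markov's inequality at the parameter $t=n^{1/2}\log(1+\lambda)$ for $\psi_1$ and $\psi_2$, and at $t=4M$ for $\psi_3$. In each case $t\le\theta$, and the right side of (2.1) is nondecreasing in its parameter. Repeat the argument for $\{1-f:f\in\mathscr F\}$, which has the same $H$, $H_2$ and $\omega$. □

**LEMMA 3.3.** *Suppose $\mathscr F$ is controlled by a nonincreasing function $\tilde H\ge1$ on $(0,1]$, and put $\mathcal I(\delta):=\int_0^\delta\tilde H^{1/2}$. Then*

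$$\omega(\delta)\le K\Big(\mathcal I(\delta)+\frac{\mathcal I(\delta)^2}{\delta^2n^{1/2}}\Big)\quad(0<\delta<1),\qquad\omega(\delta)\le K\mathcal I(1)\quad(\delta>0).$$

PROOF. For iid observations these are standard maximal inequalities, applied to the class of differences, which is controlled by $2\tilde H(u/4)$ and has envelope 1. The first is Theorem 2.1 of van der Vaart and Wellner (2011) for uniform entropy, and Lemma 3.4.2 of their 1996 book for bracketing. The second is given by Theorems 2.14.1 and 2.14.2 of that book.

In general, let $i_1,\dots,i_n$ be independent and uniform on $\{1,\dots,n\}$, and independent of the $X_i$. Put $Y_k:=X_{i_k}$ at the first occurrence of each index. At later occurrences let $Y_k$ be a fresh copy of $X_{i_k}$. The $Y_k$ are then iid with law $\bar P$. Define

$$V(a):=\sum_k\big(a(Y_k)-\bar P(a)\big),\qquad V'(a):=V(a)-E[V(a)\mid i_1,\dots,i_n].$$

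Then

$$E[V'(a)\mid X_1,\dots,X_n]=\big(1-(1-1/n)^n\big)n^{1/2}\nu_n(a).$$

Two applications of Jensen's inequality give $E\sup|\nu_n(a)|\le4n^{-1/2}E\sup|V(a)|$, with both suprema over the class of differences in question. This reduces the lemma to the iid case. □

PROOF OF COROLLARY 2.3. The function $Au^{-r}+s^2u^2/2$ is least at $u^{2+r}=rA/s^2$, where it equals $(1+r/2)A(s^2/rA)^{r/(2+r)}$. Also $\int_0^1x^{-\gamma}dx=(2+r)/(2-r)$. Hence

$$\Xi_H(\theta)\le c_rA^{2/(2+r)}\theta^\gamma.\tag{3.11}$$

Take $\beta:=\lambda^{-(2+r)/4}$, so that $\beta\ge4$ and $\beta\lambda=b$. Define $\delta$ by $\delta^{2+r}=B/(\beta\theta)^2$. Lemma 3.3 gives

$$\omega(\delta)\le K_r\big(B^{1/2}\delta^{1-r/2}+B\delta^{-r}n^{-1/2}\big),$$

and our choices give

$$B\delta^{-r}/\beta=\beta\theta^2\delta^2=\theta B^{1/2}\delta^{1-r/2}=bB^{2/(2+r)}\theta^\gamma .$$

Since $\theta n^{-1/2}\le1/\beta$ and $A\le B$, it follows that

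$$\Xi_H(e^{2b}\theta)+R\le\big(c_rA^{2/(2+r)}+K_rbB^{2/(2+r)}\big)\theta^\gamma.\tag{3.12}$$

Now use (2.2). □

PROOF OF COROLLARY 2.4. For $s\ge v^{1/2}/A$, the choice $u=v^{1/2}/s$ gives $J_H(s)\le v\log(Asv^{-1/2})+v/2$. Since $\int_0^1\log(1/x)\,dx=1$,

$$\Xi_H(\theta)\le v\log\big(e^{3/2}A\theta v^{-1/2}\big),\qquad\theta\ge v^{1/2}/A.\tag{3.13}$$

Replacing $\theta$ by $e^{2b}\theta$ adds $2bv$ to the right side.

Take $\beta:=b/\lambda\ge4$ and $\delta:=(2n)^{-1/2}$, and put $L:=v\log(Bn)$. Then $H_2(\delta)\le2L$, and Lemma 3.3 gives $\omega(\delta)\le KLn^{-1/2}$. Thus

$$R\le K(L/\beta+\lambda L+\beta\lambda^2)\le KL/\beta=Kvb,$$

and (2.2) applies. □

PROOF OF THEOREM 2.5. By the central limit theorem, the limit in the definition of $p(v)$ equals $\mathbb P[\max_{\mathscr F}G(f)>mv^{1/2}]$. Since $\Xi_{vh}(\theta v^{1/2})=v\Xi_h(\theta)$, the upper bound follows from (2.3) and Markov's inequality.

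For the lower bound we first discretize $h$. For $y>0$ put

$$\check h(y):=\sup_{s\ge0}\big(J_h(s)-s^2y/2\big).$$

This function is convex and nonincreasing, and $0\le\check h(u^2)\le h(u)$. Fix an integer $q$, and define

$$\Delta:=\alpha/q,\qquad d_k:=\alpha-k\Delta,\qquad h_0:=0,\qquad h_k:=\check h(d_{k-1}),\qquad e_k:=h_k-h_{k-1}.$$

By convexity, $0=e_1\le e_2\le\dots\le e_q$. It follows that

$$J_q(s):=\sum_{k=1}^q\min\big(e_k,\tfrac12s^2\Delta\big)=\min_{0\le k\le q}\big(h_k+\tfrac12s^2d_k\big)\ge J_h(s)-\tfrac12s^2\Delta.\tag{3.14}$$

In the last step we used the definition of $\check h$ for $k\ge1$, and $J_h(s)\le s^2\alpha/2$ for $k=0$.

*The class.* Take a rooted tree of depth $q$ in which each node at depth $k-1$ has $N_k:=\lfloor e^{ve_k}\rfloor$ children. One observation consists of independent signs $\eta_z$, one for each nonroot node $z$, with $E\eta_z=((k-1)/k)^{1/2}$ at depth $k$. For each leaf $t$ put

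$$f_t:=\alpha^{1/2}\Big(1+\prod\nolimits_{z\le t}\eta_z\Big),$$

the product running over the nonroot nodes on the path to $t$. Then $0\le f_t\le1$ and $Ef_t=\alpha^{1/2}$.

If two paths share exactly $k$ nonroot nodes, the corresponding functions have covariance $\alpha\prod_{l=k+1}^q(l-1)/l=k\Delta$. So we may represent $G(f_t)$ as $\sum_{z\le t}g_z$, with $g_z$ independent $N(0,\Delta)$ variables.

Condition $f_t$ on the first $k$ signs of its path. The result depends on $t$ only through its ancestor at depth $k$, and lies at distance $d_k^{1/2}$ from $f_t$. Hence, for $d_k\le u^2<d_{k-1}$,

$$H(u)\le\log(N_1\cdots N_k)\le vh_k\le vh(u).$$

For $u^2\ge\alpha$ we have $H(u)=0$. The class is therefore admissible.

*The probability.* Put $y_k(\theta):=\max(\theta\Delta,(2e_k\Delta)^{1/2})$, and let $\theta_q\le m/\alpha$ be the least $\theta\ge0$ with $\sum_ky_k(\theta)\ge m$. Descend from the root, always moving to the child with the largest $g_z$. The $q$ selected values are independent. The $k$th exceeds $y_kv^{1/2}$ with probability at least

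$$\tfrac12\min\big(1,\,N_k\,\mathbb P[g_z>y_kv^{1/2}]\big).$$

Taking $y_k=y_k(\theta_q)$, we obtain

$$\limsup_{v\to\infty}\big(-v^{-1}\log p(v)\big)\le\sum_k\big(\tfrac12\theta_q^2\Delta-e_k\big)^+.\tag{3.15}$$

A direct calculation, in each of the cases $\theta^2\Delta\ge2e_k$ and $\theta^2\Delta<2e_k$, shows that

$$\big(\tfrac12\theta^2\Delta-e_k\big)^+=\theta y_k(\theta)-\tfrac12\theta^2\Delta-\int_0^1\min\Big(e_k,\frac{\theta^2\Delta}{2x^2}\Big)dx .$$

Either $\theta_q=0$ or $\sum_ky_k(\theta_q)=m$. So the right side of (3.15) equals

$$\theta_qm-\tfrac12\alpha\theta_q^2-\int_0^1J_q(\theta_q/x)\,dx .$$

Let $q\to\infty$ along a subsequence on which $\theta_q\to\theta$. The function $J_h$ is finite and concave in $s^2$, hence continuous on $(0,\infty)$, and $J_h(0)=0$. By (3.14) and Fatou's lemma, the upper limit of the last display is at most $\theta m-\frac12\alpha\theta^2-\Xi_h(\theta)\le\Gamma(m)$. □

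PROOF OF COROLLARY 2.6. We use two profiles, each set equal to zero for $u\ge\alpha^{1/2}$.

1. For $h(u)=u^{-r}$, the minimization leading to (3.11) is unaffected by the truncation when $s\ge6/\alpha$. So $\Xi_h(\theta)=c_r\theta^\gamma$ for $\theta\ge6/\alpha$.
2. For $h(u)=\log(\alpha^{1/2}/u)$, equality holds in (3.13) with $v=1$ and $A=\alpha^{1/2}$. So $\Xi_h(\theta)=\log(e^{3/2}\alpha^{1/2}\theta)$ for $\theta\ge\alpha^{-1/2}$.

In both cases $\Xi_h$ is nondecreasing and $o(\theta^2)$. Write

$$\theta m-\tfrac12\alpha\theta^2=\frac{m^2}{2\alpha}-\frac\alpha2\Big(\theta-\frac m\alpha\Big)^2 .$$

It follows that for each $\eta\in(0,1)$ and all large $m$,

$$\Gamma(m)\le\frac{m^2}{2\alpha}-\Xi_h\big((1-\eta)m/\alpha\big).\tag{3.16}$$

The classes in Theorem 2.5 are finite, so they meet the auxiliary hypothesis of either corollary for some $B$. For a fixed class and $M=mv^{1/2}$, letting $n\to\infty$ gives $b\to0$ and $\psi\to M^2/2\alpha$.

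Suppose (2.5) held with some $c<c_r$ in place of $c_r$. Taking $A=v$, letting $n\to\infty$ and then $v\to\infty$, we would get

$$\Gamma(m)\ge\frac{m^2}{2\alpha}-c\,(m/\alpha)^\gamma .$$

Similarly, (2.6) with $c<e^{3/2}$ and $A=\alpha^{1/2}$ would give

$$\Gamma(m)\ge\frac{m^2}{2\alpha}-\log(c\,m\,\alpha^{-1/2}).$$

Each contradicts (3.16) for small $\eta$ and large $m$.

For (2.4), use the first profile and put $m_0:=\int_0^\infty J_h(1/x)\,dx<\infty$. From (3.5) and $J_h(s)\le\alpha s^2/2$ we get $\Gamma(m_0)=0$. So for each $\eta>0$ and all large $v$, one of the tree processes satisfies

$$\mathbb P[\max G>m_0v^{1/2}]\ge e^{-\eta v}.$$

Gaussian concentration then forces

$$E\max G\ge\big(m_0-(2\alpha\eta)^{1/2}\big)v^{1/2},$$

while $\int H^{1/2}\le v^{1/2}\int h^{1/2}$. Thus any admissible constant is at least $m_0/\int h^{1/2}$.

By (3.5), $m_0\ge c_r(6/\alpha)^{\gamma-1}$. As $r\uparrow2$ we have $\gamma\to1$, $(2-r)c_r\to4\sqrt2$ and $(2-r)\int h^{1/2}\to2$. Hence the constant is at least $2\sqrt2$.

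Finally, enlarge the tree process by including the partial sums at all nodes. This does not decrease its maximum. With centers in the enlarged process, the entropy is at most $vh(u)+\log(q+1)$ for $u<\alpha^{1/2}$, and zero afterwards. Since $q$ is fixed as $v\to\infty$, the conclusion is unchanged. □

PROOF OF THEOREM 2.7. Put $c:=c_rA^{2/(2+r)}$ and fix $\eta>0$. We have $\sup_{\mathscr F}\Lambda_f(\theta_n)\le\alpha\theta_n^2/2+o(1)$. So (2.1) and (3.12) give, for large $n$,

$$\log E\exp\big(\theta_n\sup\nolimits_{\mathscr F}\nu_n(f)\big)\le\tfrac12\alpha\theta_n^2+(c+\eta)\theta_n^\gamma .$$

The sequence $S_j:=j^{1/2}\sup_{\mathscr F}\nu_j(f)$ is a submartingale. By Doob's inequality,

$$\mathbb P\Big[\max_{j\le n}S_j>n^{1/2}\big(\alpha\theta_n+(c+2\eta)\theta_n^{\gamma-1}\big)\Big]\le\frac{\exp(-\eta\theta_n^\gamma)}{\log n}.$$

These bounds are summable along $n_k:=\lfloor\exp(k/\log k)\rfloor$, and $n_k/n_{k-1}=1+O(\theta_{n_k}^{-2})$. By the Borel-Cantelli lemma, almost surely for all large $j$,

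$$\sup\nolimits_{\mathscr F}\nu_j(f)\le\alpha\theta_j+(c+2\eta+o(1))\theta_j^{\gamma-1}+O(\theta_j^{-1}).$$

The last term is $o(\theta_j^{\gamma-1})$, and $\alpha\theta_j=(2\alpha LLj)^{1/2}$. Apply the same argument to $\{1-f:f\in\mathscr F\}$ and let $\eta\downarrow0$. □
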